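# Sharp Thresholds and Non-iterative Algorithms for Recovering the Support of Temporally Correlated Gaussian Sparse Vectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how temporal correlation changes the number of measurement vectors needed to recover the common support of a sequence of sparse vectors. Each vector has length $N$ and $s=N^{\theta+o(1)}$ nonzero entries, $0<\theta<1$, which are independent unit-variance Gaussian autoregressive processes with a known coefficient $\rho$. It is observed at a fixed signal-to-noise ratio through its own Gaussian matrix with $m=O(s)$ rows. The answer is governed by $\lambda=m(1+\rho)/(s(1-\rho))$. For $s^{-1}\log^6N\le\lambda\le s^{4-\epsilon}$, we find the sharp threshold for exact recovery, including its constant. The total number of measurements at the threshold has order $\lambda^{-1}(1+\lambda)^{3/2}s\log N$. Thus, a coherence time of order $s/m$ removes the quadratic cost $(s^2/m)\log N$ of uncorrelated vectors, and much longer coherence times are harmful. For $\lambda\ge s^{4+\epsilon}$, which includes $\rho=1$, the cost has order $s^3\log N$, and we find the limiting success probability. Single-pass non-iterative algorithms attain these limits when $\lambda\to0$ or $\lambda\to\infty$. For $\lambda$ of order one, two passes attain them if $m=o(s)$ and $\theta\ge2/5$.**

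***Index Terms*—Support recovery, multiple measurement vectors, temporal correlation, Kalman filter, phase transition.**

## I. Introduction

In wireless channel tracking and user activity detection, a receiver observes a sequence of sparse vectors whose support is fixed and whose nonzero entries drift. This is the multiple measurement vector (MMV) problem with temporal correlation. The correlation acts in two opposite ways. It lets the receiver combine successive measurements coherently, but it also keeps a weak entry weak for a long time. Our goal is to find the exact balance of these effects, together with non-iterative algorithms that attain it.

Several algorithms exploit the correlation, including temporal sparse Bayesian learning (SBL) [1] and message passing [2]. The experiments in [2] also show large gains from varying the measurement matrix. Joseph and Murthy [3] developed a non-iterative online SBL algorithm for a first-order autoregressive (AR) model with time-varying matrices, and analyzed it for uncorrelated vectors and a fixed matrix. In their simulations, a larger correlation coefficient $\rho$ helps one scheme and hurts others. They left open a rigorous account of the effect of $\rho$, as well as online recovery at $\rho=1$.

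The known limits of support recovery do not answer these questions. The results in [4]–[6] concern a common matrix and sources that are independent over time, while [7], [8] treat deterministic sources. The closest work is that of Ramesh, Murthy and Tyagi [9], [10]. For independent Gaussian matrices and $(\log s)^2\le m<s/2$, they show that uncorrelated vectors need $\Theta((s/m)^2\log N)$ noiseless measurement vectors. The total number of measurements is then quadratic in $s$. They do not determine the constant or the effect of correlation. A sharp threshold for approximate recovery of a single binary vector is given in [11].

We study the model of [3] with equal source variances, a common known $\rho$, independent Gaussian matrices, fixed positive noise, polynomial sparsity and $m=O(s)$. With $\lambda$ as in the abstract, our contributions are as follows:

- *Sharp Threshold:* For $s^{-1}\log^6N\le\lambda\le s^{4-\epsilon}$, Theorem 1 gives the number of vectors at which the optimal success probability jumps from zero to one. For $m=o(s)$ and $\theta\ge2/5$, one closed formula covers this whole range.
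- *Algorithm Development:* Section III presents three non-iterative schemes. Theorem 2 and Corollary 1 show that they attain the threshold when $\lambda\to0$ or $\lambda\to\infty$, and also when $\lambda\asymp1$, $m=o(s)$ and $\theta\ge2/5$.
- *Unit Correlation:* For $\lambda\ge s^{4+\epsilon}$, Theorem 3 gives the limiting optimal success probability and an online algorithm that attains it.

We use several earlier ideas. Our fixed-point and log-determinant formulas are versions, with temporal memory, of those of Tse and Hanly [12] and Verdú and Shamai [13]. The analysis of exhaustive search follows the information-density method of [14]. Refining a rough estimate by coordinatewise tests, with a Chernoff exponent as the limit, is familiar from community detection [15], [16]. The residual correction in our tracker is related to the two-stage selector of [17].

*Notation:* The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $L=\log N$, and $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]$. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The positive constants $c,C$ do not depend on $N$. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$.

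## II. Problem Setup and Background

The measurements are
$$y_t=A_tx_t+w_t,\qquad t=1,\dots,K. \tag{1}$$
The entries of $A_t\in\mathbb R^{m\times N}$ are independent $\mathcal N(0,1/s)$, and $w_t\sim\mathcal N(0,\sigma^2I)$, independently over $t$. The signal-to-noise ratio is therefore $1/\sigma^2$. All $x_t$ vanish outside a set $S$, which is uniform among the $s$-subsets of $\{1,\dots,N\}$. For $i\in S$, the trajectories $(x_t[i])_t$ are independent stationary Gaussian AR processes, with covariance and spectrum
$$T_{tt'}=\rho^{|t-t'|},\qquad f(\omega)=\frac{1-\rho^2}{1-2\rho\cos\omega+\rho^2}. \tag{2}$$
The matrices, sources and noise are mutually independent. We take $0\le\rho<1$, except in Theorem 3, and define
$$\delta=\frac ms,\qquad \tau=\frac{1+\rho}{1-\rho},\qquad \lambda=\delta\tau,\qquad \eta_0=\frac1{1+\sigma^2}. \tag{3}$$
Here $\tau=\max f$ is the coherence time, and $\lambda$ is the number of measurements per active entry in one coherence time.

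### A. Estimation Objective

A decoder knows $s,\rho,\sigma$ and $(A_t,y_t)_{t\le K}$, and succeeds if it outputs $S$. Maximum likelihood (ML) decoding over $s$-subsets maximizes the success probability. In particular, its success probability is nondecreasing in $K$.

### B. The Evidence

Stack the measurements and the noise into $Y,W\in\mathbb R^{mK}$. Let $B_j\in\mathbb R^{mK\times K}$ be block diagonal, with the $j$th column $a_{t,j}$ of $A_t$ as its $t$th block. Put $H_j=B_jT^{1/2}$, and let $H_U$ concatenate the $H_i$, $i\in U$. Then
$$Y=\sum_{i\in S}H_i\xi_i+W,\qquad \xi_i\sim\mathcal N(0,I).$$
Let $\Sigma_U=\sigma^2I+H_UH_U^{\mathsf T}$ and $R_U=\Sigma_U^{-1}$. The log-density $\Lambda(U)$ of $\mathcal N(0,\Sigma_U)$ at $Y$ is the SBL evidence of the set $U$. For $G\succeq0$, define
$$q_G(z)=\tfrac12z^{\mathsf T}(I+G)^{-1}z-\tfrac12\log\det(I+G).$$
As in [18], the Woodbury identity gives, for $j\notin U$,
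$$\Lambda(U\cup j)-\Lambda(U)=q_{G}(H_j^{\mathsf T}R_UY),\qquad G=H_j^{\mathsf T}R_UH_j. \tag{4}$$

## III. Algorithm Development

### A. Filter Bank

The first scheme treats all other sources as white noise. It outputs
$$\widehat S=\{j:\ q_{\eta_0\delta T}(\eta_0H_j^{\mathsf T}Y)>\log(N/s)\}.$$
The statistic is the log-likelihood ratio of the scalar model $a_{t,j}^{\mathsf T}y_t=\delta x_t[j]+\mathcal N(0,\delta/\eta_0)$ against noise alone. Hence, $N$ scalar Kalman filters driven by $A_t^{\mathsf T}y_t$ compute it online.

### B. Refinement

The second scheme starts from this $\widehat S$ and makes one more pass. It outputs
$$\{j:\ \Lambda(\widehat S\cup j)-\Lambda(\widehat S\setminus j)>\log(N/s)\}.$$

### C. Tracker

When the sources vary slowly, the recent past can cancel the interference. Fix a constant $C_1$. Divide time into $r=\lceil C_1L\rceil$ blocks $I_l$ of length $n=\lfloor K/r\rfloor$, and put $r_0=\lceil r/\sqrt{\delta n}\rceil$. In each block, compute
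$$b_l=(\delta n)^{-1}\sum_{t\in I_l}A_t^{\mathsf T}y_t .$$
Let $S_0$ hold the $s$ indices with the largest $\sum_{l\le r_0}b_l[j]^2$. For $l\ge r_0+2$, let $\hat x_l$ equal $b_{l-1}$ on $S_0$ and zero elsewhere, and compute
$$\tilde x_l=\hat x_l+(\delta n)^{-1}\sum_{t\in I_l}A_t^{\mathsf T}(y_t-A_t\hat x_l). \tag{5}$$
Put $u_j=\sigma^{-1}\sqrt{\delta n}\,(\tilde x_l[j])_{l\ge r_0+2}$. Let $\bar x_l$ be the average of $x_t$ over $I_l$, and let $G_b$ be the known covariance of $\sigma^{-1}\sqrt{\delta n}\,(\bar x_l[i])_{l\ge r_0+2}$ for an active $i$. The tracker outputs
$$\{j:\ q_{G_b}(G_b^{1/2}u_j)>\log(N/s)\}.$$

### D. Complexity Analysis

The filter bank and the tracker read each measurement once and use $O(mN)$ operations per vector. They store $O(N)$ and $O(N\log N)$ numbers, respectively. The final tests of the tracker cost $O(N\log^2N)$. The refinement stores the data and evaluates $N+1$ Kalman likelihoods, at a cost of $O(NKs^3)$ when $|\widehat S|=O(s)$.

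## IV. Threshold Analysis

The parameters $s,m,\rho$ may depend on $N$. We use the following assumptions:

(A1) $\sigma>0$ is fixed, $\log s/\log N\to\theta\in(0,1)$, and $m=O(s)$.

(A2) $m\tau\ge\log^6N$.

(A3) $\lambda\le s^{4-\epsilon_0}$ for a fixed $\epsilon_0>0$.

Let $\eta\in[\eta_0,\sigma^{-2}]$ be the unique positive solution of
$$\sigma^2\eta+\Big\langle\frac{\eta f}{1+\eta\delta f}\Big\rangle=1. \tag{6}$$
It is the effective inverse noise level seen by one source when the rest of the support is known. Define
$$g_\alpha(x)=\tfrac12[\log(1+\alpha x)-\alpha\log(1+x)],\qquad \psi(\alpha)=\langle g_\alpha(\eta\delta f)\rangle,$$
$$J(a)=\tfrac12\big[\delta\log(a/\eta_0)+\delta(1-\sigma^2a)-\langle\log(1+a\delta f)\rangle\big].$$
These averages are evaluated in (10). With $h=\frac14\log(1+\lambda)$ and $L'=\log s-h$, put
$$K_{\rm loc}=\min_{0<\alpha<1}\frac{\alpha L+(1-\alpha)L'}{\psi(\alpha)},\qquad K_{\rm glob}=\frac{\log(N/s)}{J(\eta)},\qquad K_{\rm scr}=\frac{\log(N/s)}{J(\eta_0)}. \tag{7}$$
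They are the costs of excluding single errors, of locating most of the support, and of doing the latter with the filter bank.

**Theorem 1.** *Assume (A1)–(A3), let $K^*=\max\{K_{\rm loc},K_{\rm glob}\}$, and fix $\epsilon\in(0,1)$. If $K\ge(1+\epsilon)K^*$, ML decoding recovers $S$ whp. If $K\le(1-\epsilon)K^*$, the success probability of every decoder tends to zero. Moreover,*
$$mK^*\asymp\frac{(1+\lambda)^{3/2}}{\lambda}\,s\log N. \tag{8}$$

*Proof:* See Appendices C and D. Relation (8) follows from Lemma 1. ■

**Theorem 2.** *Assume (A1)–(A3), fix $\epsilon>0$, and let $K=\lceil(1+\epsilon)\max\{K_{\rm loc},K_{\rm scr}\}\rceil$. Then $S$ is recovered whp*

*(a) by the filter bank, if $\lambda\to0$;*

*(b) by the refinement, if $\lambda\asymp1$;*

*(c) by the tracker with a sufficiently large constant $C_1$, if $\lambda\to\infty$.*

*In (a) and (c), $\max\{K_{\rm loc},K_{\rm scr}\}=K_{\rm loc}=K^*$ for large $N$.*

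*Proof:* See Appendix B. ■

The threshold has a closed form when there are few measurements per vector.

**Corollary 1.** *Assume (A1)–(A3) and $m=o(s)$, and let $\mu=\sqrt{1+\eta\lambda}$. Then*
$$K_{\rm loc}\sim\frac{(1+\rho)^3}{(1-\rho)(1+\rho^2)}\cdot\frac{(\sqrt L+\sqrt{L'})(\sqrt L+\mu\sqrt{L'})}{(\mu-1)^2}. \tag{9}$$
*If also $\theta\ge2/5$, then $K_{\rm scr}\le K_{\rm loc}=K^*$ for large $N$, so all three parts of Theorem 2 attain the threshold.*

*Proof:* See Appendix E. ■

For still stronger correlation, the transition is no longer sharp.

**Theorem 3.** *Assume (A1) and $\lambda\ge s^{4+\epsilon_0}$ for a fixed $\epsilon_0>0$, where $\rho=1$ is allowed. If $mK/(s^3\log N)\to\gamma\in(0,\infty)$, the optimal success probability tends to $\exp(-2\sigma/\sqrt{\pi\gamma})$. The tracker attains this limit if its final test is replaced by selecting the $s$ largest values of $|\mathbf 1^{\mathsf T}u_j|$.*

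*Proof:* See Appendix E. ■

Table I summarizes these results.

| Regime | Total number of measurements |
|---|---|
| $\lambda\to0$, under (A2) | $\sim4(1+\sigma^2)^2\,\frac{s^2}{m}\,\frac{1-\rho^2}{1+\rho^2}\,(\sqrt{\log N}+\sqrt{\log s})^2$ |
| $\lambda\asymp1$ | $\asymp s\log N$, with the constant given by (7) |
| $\lambda\to\infty$, under (A3) | $\sim2\sigma s\sqrt\lambda\,(L'+\sqrt{LL'})$ |
| $\lambda\ge s^{4+\epsilon_0}$ | $\asymp s^3\log N$, for a fixed success probability in $(0,1)$ |

Table I. The cost of exact recovery under (A1), when $m=o(s)$.

The results have the following consequences.

- Within the ranges covered, $O(s\log N)$ measurements suffice exactly when $1-\rho\asymp m/s$. This holds even for $m=1$.
- A fixed $\rho$ changes only the constant of the quadratic law of [9]. For $m=o(s)$, the factor is $(1-\rho^2)/(1+\rho^2)$.
- The escape from the quadratic law requires varying matrices. Suppose $A_t=A$ for all $t$ and $m\le s/2$. For any $\rho$, the data can be simulated from $K$ independent $\mathcal N(0,A_SA_S^{\mathsf T})$ vectors. Reveal a set $U$ of $s-1$ active indices. Each vector then carries at most $\frac14\mathbb E[(a^{\mathsf T}(A_UA_U^{\mathsf T})^{-1}a)^2]$ nats about the last index, where $a$ is its column. The quadratic form is a ratio $\chi^2_m/\chi^2_{s-m}$ of independent variables, so this bound is $O(\delta^2)$. As in [9], Fano's inequality forces $K\ge c(s/m)^2\log N$.

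## V. Conclusions

For equal-power Gaussian AR sources and independent Gaussian matrices, we found the exact cost of support recovery under (A1)–(A3), and the limiting success probability at and near $\rho=1$. Correlation first lowers the order of the cost and then raises it, and the best coherence time has order $s/m$. Our results do not cover $m\tau<\log^6N$, the window $\lambda=s^{4+o(1)}$, or unknown and unequal source parameters. When $\lambda\asymp1$ and $K_{\rm scr}>K_{\rm loc}$, we do not know whether a polynomial-time decoder attains $K^*$.

## Appendix A: Preliminary Lemmas

By passing to subsequences, it suffices to treat $\lambda\to0$, $\lambda\asymp1$ and $\lambda\to\infty$. By symmetry, we may fix $S$ when computing probabilities.

For $a\ge0$, let $\zeta\ge1$ solve $\zeta+\rho^2/\zeta=1+\rho^2+a(1-\rho^2)$. Then $1+af=\zeta|1-\rho e^{i\omega}/\zeta|^2/|1-\rho e^{i\omega}|^2$. Averaging the logarithm, and then differentiating in $a$, gives
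$$\langle\log(1+af)\rangle=\log\zeta,\qquad \Big\langle\frac f{1+af}\Big\rangle=\frac{1-\rho^2}{\zeta-\rho^2/\zeta}=\frac1{\sqrt{(1+a\tau)(1+a/\tau)}}. \tag{10}$$
If $\tau\to\infty$ and $a=O(1)$, solving the quadratic equation gives
$$\log\zeta\sim\zeta-1\sim\frac2\tau\big(\sqrt{1+a\tau}-1\big). \tag{11}$$
We write $d(x)=\frac12[x-\log(1+x)]$, so that $J(\eta_0)=\langle d(\eta_0\delta f)\rangle$.

**Lemma 1.** *Assume (A1)–(A3), and let $\chi=\delta\lambda(1+\lambda)^{-3/2}$.*

*(i) The minimizer $\alpha^*$ in (7) stays in a compact subset of $(0,1)$, and $-\psi''\asymp\chi$ on such subsets. Also, $K_{\rm loc}\asymp L/\chi$ and $K_{\rm glob}\le K_{\rm scr}\asymp(1+\lambda)^{-1/2}K_{\rm loc}$.*

*(ii) If $K\asymp K_{\rm loc}$ and $a\asymp\delta$, then $\log\det(I+aT)=K\langle\log(1+af)\rangle+2h+O(1)$.*

*Proof:* (i) Differentiating (10) gives $-\psi''(\alpha)\asymp\delta\lambda(1+\alpha\lambda)^{-3/2}$ on $[0,1]$. Since $\psi(0)=\psi(1)=0$,
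$$c\chi\,\alpha(1-\alpha)\le\psi(\alpha)\le C\chi(\sqrt\alpha-\alpha).$$
As $L'\asymp L$, the claims on $\alpha^*$ and $K_{\rm loc}$ follow. The identity $d=-\int_0^1(1-\alpha)\partial_\alpha^2g_\alpha\,d\alpha$ similarly gives $J(\eta_0)\asymp\delta\lambda/(1+\lambda)$. Finally, (6) shows that $\eta$ maximizes $J$.

(ii) Applying the filter $x_t-\rho x_{t-1}$ to the rows and columns makes $I+aT$ tridiagonal. Its determinant satisfies $D_K=(\zeta+\rho^2/\zeta)D_{K-1}-\rho^2D_{K-2}$, with $D_0=1$ and $D_1=1+a$. Hence
$$D_K=\zeta^K\Big[1+\frac{1+a-\zeta}{\zeta-\rho^2/\zeta}\big(1-(\rho/\zeta)^{2K}\big)\Big].$$
The fraction lies in $[0,a\tau]$, which settles the case of bounded $\lambda$. If $\lambda\to\infty$, (10) and (11) show that it has order $\sqrt\lambda$, and that $K\log\zeta\asymp L$. ■

Until Appendix E, we take $K\asymp K_{\rm loc}$, so that $K\le N^4$, and we keep $\alpha$ in a compact subset of $(0,1)$. Lemma 1 gives
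$$\operatorname{tr}g_\alpha(\eta\delta T)=\Phi(\alpha)+O(1),\qquad \Phi(\alpha):=K\psi(\alpha)+(1-\alpha)h. \tag{12}$$
If $\lambda\to\infty$, then $\eta\to\sigma^{-2}$ by (6) and (10). In that case, (11) gives
$$\operatorname{tr}g_\alpha(\delta T/\sigma^2)=\Phi(\alpha)+o(L),\qquad \log\det(I+\delta T/\sigma^2)=O(L). \tag{13}$$
If $\lambda$ is bounded, then $\delta\lambda K\asymp L$. With (A2), this gives
$$\|\delta T\|_F^2\le CL,\qquad \min\{\delta K,K/\tau\}\ge cL,\qquad mK/s^2\le CL^{-5}. \tag{14}$$

We use three standard facts about Gaussian vectors [19], [20].

(G1) A nonnegative quadratic form $X$ in a centered Gaussian vector satisfies $\mathbb P(X>u\,\mathbb EX)\le\sqrt2e^{-u/4}$ and $\mathbb P(X<u\,\mathbb EX)\le e\sqrt{u/2}$. Both bounds follow from its Laplace transform.

(G2) With probability at least $1-N^{-5}$, a vector-valued polynomial $X$ of fixed degree $k$ satisfies $\|X\|\le CL^{k/2}(\mathbb E\|X\|^2)^{1/2}$. This follows from hypercontractivity.

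(G3) A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.

For $G,G'\succeq0$ and a function $g$ with $|g'(x)|\le2x$, the Hoffman–Wielandt inequality gives
$$|\operatorname{tr}g(G)-\operatorname{tr}g(G')|\le2(\|G\|_F+\|G'\|_F)\|G-G'\|_F. \tag{15}$$
This applies to $g_\alpha$ and to $x^2/(1+x)$.

For a symmetric matrix $M$ with $m\times m$ blocks $M_{tt'}$, let
$$\mathcal D(M)=\operatorname{diag}(\operatorname{tr}M_{tt}/m),\qquad \mathcal G(M)=\delta T^{1/2}\mathcal D(M)T^{1/2}.$$
For deterministic $M$, we have $\mathcal G(M)=\mathbb E\,H_j^{\mathsf T}MH_j$. Also, $\mathbb E\,H_jH_j^{\mathsf T}=I/s$.

**Lemma 2.** *Let $M,F$ be deterministic and symmetric, with $\|F\|\le1$, and put $p_t=\|FT^{1/2}e_t\|^2\le1$. Let $E=F(X-\mathcal G(M))F$, where either $X=H_j^{\mathsf T}MH_j$, or $X=T^{1/2}\operatorname{diag}(\|v_t\|^2/s)T^{1/2}$ with $v\sim\mathcal N(0,M)$. Then $\mathbb E\|E\|_F^2$ and $\mathbb E(\operatorname{tr}E)^2$ are at most $2s^{-2}\sum_{t,t'}p_t\|M_{tt'}\|_F^2$.*

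*Proof:* Expand $E$ in the outer products of the vectors $FT^{1/2}e_t$. In the first case, the coefficients are the centered variables $a_{t,j}^{\mathsf T}M_{tt'}a_{t',j}$. They are uncorrelated across unordered pairs, with variance $\|M_{tt'}\|_F^2/s^2$, doubled when $t=t'$. In the second case, use $\operatorname{Cov}(\|v_t\|^2,\|v_{t'}\|^2)=2\|M_{tt'}\|_F^2$. Both expansions give the bound with $p_tp_{t'}$ in place of $p_t$. ■

Call a matrix $E$ *negligible* if $\|E\|_F+|\operatorname{tr}E|=o(1)$.

**Lemma 3.** *Let $G\succeq0$, $F=(I+G)^{-1/2}$ and $Q=G(I+G)^{-1}$, with $\|Q\|_F^2\le CL$. Let $z$ be centered Gaussian and $E$ negligible. If $\operatorname{Cov}(Fz)=Q+E$, then*
$$\log\mathbb E\,e^{(1-\alpha)q_G(z)}=-\operatorname{tr}g_\alpha(G)+o(L).$$
*If $\operatorname{Cov}(Fz)=G+E$, the same holds for $\log\mathbb E\,e^{-\alpha q_G(z)}$.*

*Proof:* For $E=0$, diagonalization gives equality with no error. A nonzero $E$ adds $-\frac12\log\det(I+\beta ZE)$. Here $\beta=\alpha-1$ and $Z=(I+\beta Q)^{-1}$ in the first case, and $\beta=\alpha$ and $Z=(I+\alpha G)^{-1}$ in the second. In both cases, $\|Z\|\le1/\alpha$ and $\|Z-I\|_F\le\|Q\|_F/\alpha$. The added term is therefore $O(|\operatorname{tr}E|+\sqrt L\|E\|_F)$. ■

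Suppose the statistics of the inactive and active indices satisfy the first and second conclusions, respectively. By Chernoff's bound, the expected number that lie on the wrong side of $\log(N/s)$, or within $u$ of it, is at most
$$2N^\alpha s^{1-\alpha}\exp\{u-\operatorname{tr}g_\alpha(G)+o(L)\}. \tag{16}$$
If $K\ge(1+\epsilon)K_{\rm loc}$, then
$$\Phi(\alpha^*)\ge\alpha^*L+(1-\alpha^*)\log s+cL. \tag{17}$$

**Lemma 4.** *Let $\lambda$ be bounded.*

*(i) With probability at least $1-e^{-cs}$, $\|\Sigma_S\|\le C$ and $\max_j\|H_j\|_F^2\le2\delta K$.*

*(ii) Whp, $\|\mathcal G(R_U)-\eta\delta T\|_F=o(\sqrt L)$ uniformly over $U\subseteq S$ with $|S\setminus U|\le\lceil s/L\rceil$.*

*(iii) $\frac12[mK\log(1+\sigma^2)-\mathbb E\log\det\Sigma_S]=sKJ(\eta)+o(mK)$.*

*Proof:* (i) Cut each gap between consecutive times independently with probability $1-\rho$. Then $T_{tt'}$ is the probability that $t$ and $t'$ lie in the same interval. Thus $\Sigma_S-\sigma^2I$ is an average of block diagonal matrices with blocks $A_{\mathcal I}A_{\mathcal I}^{\mathsf T}$, where $A_{\mathcal I}$ stacks the active columns over the interval $\mathcal I$.

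The standard Gaussian norm bound gives $\|A_{\mathcal I}\|^2\le C(1+\delta|\mathcal I|)$ for all intervals, except with probability $K^2e^{-s}$. The interval containing a given time has mean length at most $\tau$. Hence $\|\Sigma_S\|\le\sigma^2+C(1+\lambda)$. For the second claim, $s\|H_j\|_F^2$ is $\chi^2_{mK}$.

(ii) Let $T^\circ$ be the circulant matrix with eigenvalues $f(2\pi l/K)$. Then
$$(T^\circ-T)_{tt'}=\frac{\rho^{K+t-t'}+\rho^{K-t+t'}}{1-\rho^K}.$$
This is a sum of two rank-one matrices, so $\|T^\circ-T\|_*=O(\tau)=o(K)$. Mark objects built from $T^\circ$ by a circle. The resolvent identity gives
$$\mathbb E\|R_S-R_S^\circ\|_*\le\sigma^{-4}m\|T-T^\circ\|_*=o(mK).$$

By cyclic symmetry, all diagonal entries of $\mathcal D(R_S^\circ)$ have the same mean $\eta^\circ$. For $i\in S$,
$$0\preceq R^\circ_{S\setminus i}-R_S^\circ\preceq R^\circ_{S\setminus i}H_i^\circ H_i^{\circ\mathsf T}R^\circ_{S\setminus i}.$$
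Removing $i$ therefore changes each entry by $O(1/s)$ in root mean square. By the Efron–Stein inequality, each entry has variance $O(1/s)$.

For diagonal $D$, the bound $\sum_{t'}T_{tt'}^2\le\tau$ gives
$$\|\delta T^{1/2}DT^{1/2}\|_F^2\le\delta\lambda\|D\|_F^2. \tag{18}$$
This bound and Lemma 2 hold for $T^\circ$ up to constants, as $T^\circ_{tt}\to1$. Hence $G^\circ=H_i^{\circ\mathsf T}R^\circ_{S\setminus i}H_i^\circ$ satisfies
$$\mathbb E\operatorname{tr}G^\circ=\delta K(\eta^\circ+o(1)),\qquad \mathbb E\|G^\circ-\eta^\circ\delta T^\circ\|_F^2=o(1).$$
Taking the trace of $R_S^\circ\Sigma_S^\circ=I$ gives
$$1=\sigma^2\eta^\circ+(\delta K)^{-1}\mathbb E\operatorname{tr}G^\circ(I+G^\circ)^{-1}.$$
Write $x/(1+x)=x-x^2/(1+x)$, and use (14) and (15) to replace $G^\circ$ by $\eta^\circ\delta T^\circ$. The resulting Riemann sum has error $O(\tau/K)$, because $f$ has total variation at most $2\tau$. So $\eta^\circ$ solves (6) up to $o(1)$. The left side of (6) has slope at least $\sigma^2$, and thus $\eta^\circ-\eta\to0$.

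By (i), $\|R_U-R_S\|_*\le C|S\setminus U|\delta K=o(mK)$. Since $\|\mathcal D(M)\|_*\le\|M\|_*/m$, we obtain $\|\mathcal D(R_U)-\eta I\|_*=o(K)$ whp, uniformly in $U$. The entries are bounded, so (18) proves (ii).

(iii) Regard $\Sigma_S$ and $\eta$ as functions of the noise variance $v$, with $K$ unchanged. Put
$$\Theta(v)=\delta^{-1}\langle\log(1+\eta\delta f)\rangle-\log\eta+v\eta-1.$$
By (6), $\Theta'=\eta$. The derivative of $(mK)^{-1}\mathbb E\log\det\Sigma_S$ is $(mK)^{-1}\mathbb E\operatorname{tr}R_S$, which is $\eta+o(1)$ for each fixed $v$ by the proof of (ii). Both derivatives lie in $[1/(1+v),1/v]$, and both functions are $\log v+o(1)$ as $v\to\infty$. Dominated convergence on $[\sigma^2,\infty)$ proves (iii). ■

## Appendix B: Proof of Theorem 2

### A. The Filter Bank

Let $\lambda$ be bounded and $G=\eta_0\delta T$, with $F,Q$ as in Lemma 3. Given the matrices, $z_j=\eta_0H_j^{\mathsf T}Y$ is Gaussian with covariance
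$$\eta_0^2H_j^{\mathsf T}\Sigma_{S\setminus j}H_j+1_{\{j\in S\}}\,\eta_0^2(H_j^{\mathsf T}H_j)^2.$$
By independence, $\mathbb E\|\Sigma_{S\setminus j}\|_F^2\le CmK+s\,\mathbb E\|H_j^{\mathsf T}H_j\|_F^2\le CmK$. The diagonal entries of $\mathcal D(\Sigma_{S\setminus j})$ are independent, with mean $\eta_0^{-1}+O(1/s)$ and variance at most $2/(ms)$. Lemma 2 and (14) now show that the Frobenius norm and trace of
$$\eta_0^2FH_j^{\mathsf T}\Sigma_{S\setminus j}H_jF-Q$$
have second moments $O(L^{-5})$. This matrix is a polynomial of degree four, so by (G2) it is negligible for all $j$, whp.

Likewise, $\|H_j^{\mathsf T}H_j-\delta T\|_F\le CL^{-3/2}$, which implies $\|(H_j^{\mathsf T}H_j)^2-\delta^2T^2\|_*=o(1)$. Since $Q+FG^2F=G$, Lemma 3 and (16) apply.

If $\lambda\to0$, then $\eta\sim\eta_0$, and $g_\alpha(x)\sim\alpha(1-\alpha)x^2/4$ as $x\to0$. Hence $\operatorname{tr}g_\alpha(G)=\Phi(\alpha)+o(L)$, and (16) and (17) prove (a). The same expansion gives
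$$K_{\rm loc}\sim\frac{4(\sqrt L+\sqrt{\log s})^2}{\eta_0^2\delta^2\langle f^2\rangle},\qquad K_{\rm scr}\sim\frac{4(L-\log s)}{\eta_0^2\delta^2\langle f^2\rangle}. \tag{19}$$
Together with Lemma 1, this proves the last sentence of the theorem.

If $\lambda\asymp1$, use $g_\alpha(x)\ge\alpha d(x)-\alpha^2x^2/4$ and $K\ge(1+\epsilon)K_{\rm scr}$. Then (16) is at most $s\exp\{-\alpha\epsilon\log(N/s)+C\alpha^2L+o(L)\}$. A small fixed $\alpha$ gives, whp,
$$|\widehat S\triangle S|\le sN^{-c}. \tag{20}$$

### B. The Refinement

The following lemma permits reuse of the data. With $S_j=\widehat S\setminus j$ and (20), it proves (b).

**Lemma 5.** *Let $\lambda\asymp1$ and $K\ge(1+\epsilon)K_{\rm loc}$. For each $j$, let $S_j\not\ni j$ be a function of $Y$ and $(H_i)_{i\ne j}$. If $\max_j|S_j\triangle S|\le2sL^{-12}$ whp, then whp*
$$\{j:\Lambda(S_j\cup j)-\Lambda(S_j)>\log(N/s)\}=S.$$

*Proof:* Put $\ell_j=\Lambda(S\cup j)-\Lambda(S\setminus j)=q_{G_j}(z_j)$, where $G_j=H_j^{\mathsf T}R_{S\setminus j}H_j$ and $z_j=H_j^{\mathsf T}R_{S\setminus j}Y$. Given the matrices, $z_j$ has covariance $G_j+1_{\{j\in S\}}G_j^2$. Lemmas 2 and 4 and (G2) give $\|G_j-\eta\delta T\|_F=o(\sqrt L)$ for all $j$, whp. By Lemma 3, (12) and (15)–(17), whp every $\ell_j$ is on the correct side of $\log(N/s)$, with margin at least one.

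It remains to replace $S\setminus j$ by $S_j$. By Lemma 4(i) and (G1), whp, for all $i,j$,
$$\|H_i\|_F^2\le CL,\qquad \|H_i^{\mathsf T}R_{S\setminus j}Y\|^2\le CL^2,\qquad \ell_j\le CL^2. \tag{21}$$
Let $S_+=S_j\setminus S$ and $S_-=(S\setminus j)\setminus S_j$. Then
$$M_j:=R_{S_j}-R_{S\setminus j}=R_{S_j}(H_{S_-}H_{S_-}^{\mathsf T}-H_{S_+}H_{S_+}^{\mathsf T})R_{S\setminus j}.$$
Here $\|R_{S_j}H_{S_+}\|\le1/\sigma$, and $\|R_{S_j}H_{S_-}\|\le C$ by Lemma 4(i). So (21) gives, whp for all $j$,
$$\|M_jY\|^2+\|M_j\|_*\le sL^{-9}. \tag{22}$$

Let $\mathcal F_j$ be the event that (22) holds but $\|H_j^{\mathsf T}M_jY\|^2+\operatorname{tr}(H_j^{\mathsf T}|M_j|H_j)>L^{-6}$, where $|M_j|=(M_j^2)^{1/2}$. If the data are generated with support $S\setminus j$, then $H_j$ is independent of $(M_j,Y)$. Under that law, (G1) bounds the probability of $\mathcal F_j$ by $\sqrt2e^{-L^3/4}$.

For $j\notin S$, that is the true law. For $j\in S$, the true law has density $e^{\ell_j}$ with respect to it, and this is at most $e^{CL^2}$ on (21). Hence, whp, no $\mathcal F_j$ occurs. The replacement then changes $z_j$ by at most $L^{-3}$, and $G_j$ by at most $L^{-6}$ in nuclear norm. By (21), it changes $\ell_j$ by $o(1)$. ■

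### C. The Tracker

**Lemma 6.** *Assume (A1), $K\le N^4$, $\delta n\to\infty$ and $n/\tau\to0$. There are standard Gaussian vectors $\omega_j$, independent of the sources, such that whp*
$$\max_j\big\|u_j-\sigma^{-1}\sqrt{\delta n}\,(\bar x_l[j])_{l\ge r_0+2}-\omega_j\big\|=o(\sqrt L).$$

*Proof:* By (5), $\sqrt{\delta n}(\tilde x_l-\bar x_l)=e_l+e_l'$, where
$$e_l=\frac1{\sqrt{\delta n}}\sum_{t\in I_l}(A_t^{\mathsf T}A_t-\delta I)(x_t-\hat x_l),\qquad e_l'=\frac1{\sqrt{\delta n}}\sum_{t\in I_l}A_t^{\mathsf T}w_t.$$
Given the noise, the $e'_l[j]$ are independent centered Gaussians, whose variances are $\sigma^2(1+o(1))$ uniformly, whp. Standardizing them defines $\omega_j$, and $\max_j\|\omega_j\|\le C\sqrt L$ whp.

Put $\nu_l=\max_{t\in I_l}\|x_t-\hat x_l\|/\sqrt s$. Condition on the sources and the earlier blocks, and fix a unit vector $v$. Then $v^{\mathsf T}e_l$ is a sum of $mn$ independent centered variables with subexponential norms at most $C\nu_l/\sqrt{mn}$. Bernstein's inequality gives
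$$\mathbb P(|v^{\mathsf T}e_l|>u\nu_l)\le2e^{-cu^2},\qquad u\le\sqrt{mn}. \tag{23}$$
After truncation at this level, $\exp(c\,e_l[j]^2/\nu_l^2)$ has conditional mean at most $2$, for a smaller $c$. Multiplying over the $O(L)$ blocks gives, whp for all $j$,
$$\sum_le_l[j]^2/\nu_l^2\le CL. \tag{24}$$
It therefore suffices to show that $\max_{l\ge r_0+2}\nu_l\to0$.

The same bounds apply to $b_l$, which is (5) with $\hat x_l=0$, and for which $\nu_l\le2$ whp. Thus $\delta n\sum_l(b_l-\bar x_l)[j]^2\le CL$ for all $j$. For $i\in S$, the quadratic form $\delta n\sum_{l\le r_0}\bar x_l[i]^2$ has mean $(1+o(1))\delta nr_0\gg L$. The lower tail bound in (G1) gives $|S\setminus S_0|=o(s)$ whp.

For $t\in I_l$,
$$\|x_t-\hat x_l\|\le\|x_t-\bar x_{l-1}\|+\|(\bar x_{l-1})_{S\setminus S_0}\|+\|(b_{l-1}-\bar x_{l-1})_{S_0}\|.$$
Each term is $o(\sqrt s)$ uniformly, whp:

- The first vector has $s$ independent Gaussian entries of variance $O(n/\tau)$.
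- For the second, use the Cauchy–Schwarz inequality and $\max_l\sum_i\bar x_l[i]^4\le4s$, which holds whp by Chebyshev's inequality.
- For the third, $S_0$ is determined before block $l-1$. Apply (23) with $u=C\sqrt s$ to a net of size $5^s$ in the unit sphere on $S_0$. Including the Gaussian noise term, the norm is at most $C\sqrt{s/(\delta n)}$. ■

In case (c), $\delta K\asymp\sqrt\lambda L$, so Lemma 6 applies. The blocks used in $u_j$ cover $K'=(1-o(1))K$ times. The matrix $G_b$ is the compression of $\delta T/\sigma^2$, on those times, to the block-constant vectors. Its trace is smaller by at most $C\delta Kn/\tau\le CL/C_1$, where $C$ does not depend on $C_1$. Eigenvalue interlacing, $0\le g_\alpha'\le\frac12$ and (13) give
$$\operatorname{tr}g_{\alpha^*}(G_b)\ge\Phi(\alpha^*)-CL/C_1-o(L).$$
Take $C_1$ large. Without the error in Lemma 6, (16) and (17) show that all tests are correct with margin $cL$, whp. Each test compares a $1$-Lipschitz seminorm of $u_j$ with a level of order $\sqrt L$. An error of size $o(\sqrt L)$ therefore changes no decision. This proves (c). ■

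## Appendix C: Achievability in Theorem 1

By Theorem 2, only $\lambda\asymp1$ remains. Here $mK\asymp sL$. For $U\subset S$, put $V=S\setminus U$ and $k=|V|$. Let $\bar p_U$ be the density of $\mathcal N(0,\bar\Sigma_U)$, where $\bar\Sigma_U=\Sigma_U+(k/s)I$. Let $\Delta_U$ be the Kullback–Leibler divergence $D(\mathcal N(0,\Sigma_S)\,\|\,\bar p_U)$.

**Lemma 7.** *Whp, $\Delta_\emptyset=sKJ(\eta)+o(sL)$, and $\Delta_U\ge k(KJ(\eta)-o(L))-s^{3/4}$ for all $U$.*

*Proof:* Lemma 4(iii) evaluates $\mathbb E\Delta_\emptyset$. Next,
$$\mathbb E\Delta_U\ge I(H_V;Y\mid H_U)\ge\frac ksI(H_S;Y).$$
The first inequality is the variational bound for mutual information. The second holds because the $H_i$ are independent and exchangeable, so the terms in the chain rule are nondecreasing.

Given all $x_t$, the $y_t$ are independent $\mathcal N(0,(\sigma^2+\|x_t\|^2/s)I)$. The differential entropy of $Y$ is therefore at least $\frac12mK[\log(2\pi e(1+\sigma^2))-o(1)]$. Lemma 4(iii) gives $I(H_S;Y)\ge sKJ(\eta)-o(sL)$.

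On the convex set $\{\|H_S\|\le C\}$, the differential of $\Delta_U$ is at most $C\|H_S\|_F\|dH_S\|_F$ in absolute value. Also, $\|dH_i\|_F^2=\sum_t\|da_{t,i}\|^2$. Thus $\Delta_U$ is $C\sqrt L$-Lipschitz there, as a function of the standardized matrix entries. Extend it to the whole space with the same constant. The mean changes by $o(1)$, since the complement has probability at most $e^{-cs}$ and both functions have second moments polynomial in $N$. By (G3), the extension deviates by $s^{3/4}/2$ with probability at most $2e^{-cs^{3/2}/L}$. A union bound over the $2^s$ sets completes the proof. ■

**Lemma 8.** *If $K\ge(1+\epsilon)K_{\rm glob}$, then whp every $s$-set $S'$ with $|S\setminus S'|\ge sL^{-12}$ satisfies $\Lambda(S')\le\Lambda(S)-L^3$.*

*Proof:* Fix $U$ with $k\ge sL^{-12}$, and put $u=2k\log(es/k)$. Then $2k\le u\le2s$ and $u=O(k\log L)$. Apart from the exceptional event of Lemma 4(i), each bound below fails with probability at most $CKe^{-u}$. There are at most $e^{u/2}$ sets $U$ of this size, so all bounds hold simultaneously whp.

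*1) Wrong indices.* Let $p_U$ be the density of $Y$ given $H_U$. If $S'\cap S=U$, then $\mathbb E[e^{\Lambda(S')}\mid Y,H_S]=p_U(Y)$. Markov's inequality and a union bound give, for all such $S'$,
$$\Lambda(S')\le\log p_U(Y)+k\log(N/s)+2u.$$

*2) Conditioning on the omitted sources.* Put $v_t=\sum_{i\in V}x_t[i]^2/s$. Given $H_U$ and the sources in $V$, the density $p_v$ of $Y$ is Gaussian, with covariance $\Sigma^v=\Sigma_U+\operatorname{diag}(v)\otimes I_m$. Since $\mathbb E[p_U(Y)/p_v(Y)]=1$, we have $\log p_U(Y)\le\log p_v(Y)+u$.

*3) Replacing $v$ by its mean.* As functions of the $\xi_i$, each $\sqrt{v_t}$ is $s^{-1/2}$-Lipschitz, and the vector $(\sqrt{v_t})_t$ is $\sqrt{\tau/s}$-Lipschitz. Also, $\mathbb E(\sqrt{v_t}-\sqrt{k/s})^2\le2/s$. By (G3), $\max_tv_t\le9$ and
$$m\sum_t(v_t-k/s)^2\le C(\delta K+\lambda u)\le Cu.$$
The eigenvalues $\kappa_l$ of $\bar\Sigma_U^{-1}\Sigma^v-I$ thus lie in $[-1+c,C]$, with $\sum\kappa_l^2\le Cu$. For a small constant $\beta>0$, the conditional mean of $(p_v(Y)/\bar p_U(Y))^\beta$ is $\exp(-\sum g_{-\beta}(\kappa_l))\le e^{Cu}$. Hence $\log p_v(Y)\le\log\bar p_U(Y)+Cu$.

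*4) The true support.* Now let $\kappa_l\in(-1,C]$ be the eigenvalues of $\bar\Sigma_U^{-1}\Sigma_S-I$, so that $\Delta_U=\sum d(\kappa_l)$. Given the matrices, the mean of $(\bar p_U(Y)e^{-\Lambda(S)})^\beta$ is $\exp(-\sum g_\beta(\kappa_l))$. Since $g_\beta'(x)/d'(x)=\beta(1-\beta)/(1+\beta x)$, the sum is at least $\beta(1-C\beta)\Delta_U$. Taking $\beta=L^{-1/2}$ gives
$$\Lambda(S)\ge\log\bar p_U(Y)+(1-o(1))\Delta_U-u\sqrt L.$$

These four bounds and Lemma 7 yield $\Lambda(S)-\Lambda(S')\ge\epsilon k\log(N/s)-o(kL)>L^3$. ■

Take $K=\lceil(1+\epsilon)K^*\rceil$, and let $S_j$ maximize $\Lambda$ over the $s$-sets that omit $j$. By (4) and (21), removing one index from $S$ and adding another lowers $\Lambda$ by at most $CL^2$. So $\Lambda(S_j)\ge\Lambda(S)-CL^2$ for every $j$, and Lemma 8 gives $|S_j\triangle S|\le2sL^{-12}$. Lemma 5 now provides a decoder that succeeds whp. ML decoding does at least as well. ■

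## Appendix D: Converse in Theorem 1

Take $K=\lfloor(1-\epsilon)K^*\rfloor$. Along a subsequence, one of the following two cases holds.

### A. The Case $K_{\rm glob}>K_{\rm loc}$

By Lemma 1 and (19), $\lambda\asymp1$. For $M$ equally likely hypotheses and any reference density $\bar p$, every decoder satisfies
$$\mathbb P(\text{success})\le\mathbb P\big(\log(p_{\rm true}/\bar p)>\log M-u\big)+e^{-u}. \tag{25}$$
This follows by integrating $\bar p$ over the disjoint decision regions, as in [21]. Take $\bar p=\bar p_\emptyset$, $M=\binom Ns\ge(N/s)^s$ and $u=s$. Given the matrices, the log-ratio has mean $\Delta_\emptyset$ and, whp, variance $O(sL)$. By Lemma 7, it is at most $(1-\epsilon)s\log(N/s)+o(sL)$ whp. Hence the success probability tends to zero.

### B. The Case $K_{\rm loc}\ge K_{\rm glob}$

*1) Reduction to one exchange.* Let $V\subseteq S$ be a uniform subset of size $\lceil s/L\rceil$ if $\lambda$ is bounded, and let $V=S$ if $\lambda\to\infty$. Put $U=S\setminus V$. For $i\in V$ and $k\notin U$, define
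$$Y_i=Y-\sum_{l\in V\setminus i}H_l\xi_l,\qquad G_k=H_k^{\mathsf T}R_UH_k,\qquad \ell_{ki}=q_{G_k}(H_k^{\mathsf T}R_UY_i).$$
Given the data and $\xi_{V\setminus i}$, the odds of $(U,V\setminus i\cup j)$ against $(U,V)$ are $\exp(\ell_{ji}-\ell_{ii})$, for $j\notin S$. Let $\pi$ be the posterior law given the data. Integrating over $\xi_{V\setminus i}$ gives
$$\pi\big((U,V),\ \ell_{ji}-\ell_{ii}\ge u\big)\le e^{-u}\,\pi(U,V\setminus i\cup j).$$
Sum over $i,j$ and over the pairs $(U,V)$ whose union is the decoder's output. The pairs on the right are all distinct. Therefore
$$\mathbb P(\text{success})\le\mathbb P\Big(\max_{i\in V,\,j\notin S}(\ell_{ji}-\ell_{ii})<u\Big)+e^{-u}. \tag{26}$$
We show that the maximum exceeds $cL$ whp.

*2) Independent statistics.* Put $G=\mathcal G(R_U)$, with $F,Q$ as in Lemma 3. If $\lambda\to\infty$, then $G=\delta T/\sigma^2$. By Lemma 4 and (12)–(15), whp $\operatorname{tr}g_\alpha(G)=\Phi(\alpha)+o(L)$ and $\|Q\|_F^2\le CL$.

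Let $v=R_U(Y-\sum_{l\in V}H_l\xi_l)$, which is $\mathcal N(0,R_U)$ given the matrices. Define
$$z_j=H_j^{\mathsf T}v\quad(j\notin S),\qquad z_i=H_i^{\mathsf T}v+G\xi_i\quad(i\in V).$$
Given $(H_U,v)$, these are independent centered Gaussian vectors. The covariance of $H_k^{\mathsf T}v$ is the second matrix $X$ in Lemma 2, with $M=R_U$.

The bound in that lemma is $O(L^{-5})$ for bounded $\lambda$. For $\lambda\to\infty$, it is $O(L/s)$, because $\delta\sum_tp_t=\sigma^2\operatorname{tr}Q=O(L)$ by (13). So, whp, Lemma 3 applies conditionally to every $q_G(z_k)$. By (G2), also whp, all matrices $E_k=F(G_k-G)F$ satisfy
$$\|E_k\|_F+|\operatorname{tr}E_k|\le CL^{-3/2}. \tag{27}$$

*3) Exponential tilting.* Tilt the law of $q_G(z_j)$ by $e^{(1-\alpha)q}$, and that of $q_G(z_i)$ by $e^{-\alpha q}$. Lemma 3 holds at neighboring values of $\alpha$, and $\Phi''=O(L)$. Chernoff's bound therefore shows that both tilted laws concentrate within $\nu L$ of $\Phi'(\alpha)$, for every fixed $\nu>0$. Undoing the tilts, this interval has conditional probability at least
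$$e^{-I_0(\alpha)-\nu L-o(L)}\ \text{ for }j,\qquad e^{-I_1(\alpha)-\nu L-o(L)}\ \text{ for }i,$$
where $I_0=\Phi+(1-\alpha)\Phi'$ and $I_1=\Phi-\alpha\Phi'$.

Optimality of $\alpha^*$ gives $K_{\rm loc}\psi'(\alpha^*)=L-L'$. Consequently,
$$I_0(\alpha^*)=\frac K{K_{\rm loc}}L\le(1-\epsilon)L,\qquad I_1(\alpha^*)=\frac K{K_{\rm loc}}L'+h\le\log s-\epsilon L'.$$
Use $\alpha^*-\beta$ for $j$ and $\alpha^*+\beta$ for $i$, with a small fixed $\beta>0$, and then take $\nu$ much smaller than $\beta$. There are $N^{1-o(1)}$ and $s^{1-o(1)}$ independent trials, so whp both intervals are hit. Since $-\Phi''\asymp L$, we obtain $i\in V$ and $j\notin S$ with
$$q_G(z_j)-q_G(z_i)\ge cL,\qquad |q_G(z_i)|+|q_G(z_j)|\le CL. \tag{28}$$

*4) Return to the likelihoods.* For $k\in\{i,j\}$,
$$\ell_{ki}=\tfrac12(Fz_k+e_k)^{\mathsf T}(I+E_k)^{-1}(Fz_k+e_k)-\tfrac12\log\det(I+G)-\tfrac12\log\det(I+E_k),$$
where $e_k=M_k\xi_i$, $M_j=FH_j^{\mathsf T}R_UH_i$ and $M_i=F(G_i-G)$. The last term is $o(1)$ by (27). We claim that $\ell_{ki}=q_G(z_k)+o(L)$ whp.

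Suppose $\lambda$ is bounded. Lemma 2, the identity $\mathbb E\,H_jH_j^{\mathsf T}=I/s$ and (G2) give $\|M_k\|_F\le CL^{-3/2}$ for all pairs. Condition on the matrices. The following bounds then hold for all pairs, whp:

- By (G1), $\|e_k\|^2\le CL^{-2}$.
- The vector $FH_k^{\mathsf T}v$ has bounded covariance and is independent of $\xi_i$. Its inner product with $e_k$ is therefore $o(1)$.
- By (G1), $|\xi_i^{\mathsf T}GFM_i\xi_i|\le CL\|G\|_F\|M_i\|_F=O(1)$.
- The covariance of $Fz_k+e_k$ has Frobenius norm $O(\sqrt L)$. By (G1), replacing $(I+E_k)^{-1}$ by $I$ costs at most $CL^{3/2}\|E_k\|_F=O(1)$.

These bounds prove the claim for bounded $\lambda$.

Suppose $\lambda\to\infty$. By (13) and (28), $\|Fz_k\|^2=O(L)$, so it suffices to show that $\|e_k\|=o(1)$. Given $\xi_i$, the vector $e_k$ is quadratic in the matrices and is a sum of independent centered terms over $t$. Its second moment is at most $C\delta\sum_tx_t[i]^2/s=C\sigma^2\xi_i^{\mathsf T}G\xi_i/s$. By (G2), $\|e_k\|^2\le CL^2\xi_i^{\mathsf T}G\xi_i/s$ for all pairs, whp.

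By (G1), $\|FH_i^{\mathsf T}v\|^2+\xi_i^{\mathsf T}Q\xi_i\le CL^2$ for all $i$, whp. For the index in (28), it follows that
$$\xi_i^{\mathsf T}G\xi_i=\|Fz_i-FH_i^{\mathsf T}v\|^2+\xi_i^{\mathsf T}Q\xi_i\le CL^2.$$
This proves the claim. Now (26) and (28) complete the converse. ■

## Appendix E: Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1:* If $\lambda\to0$, then (9) follows from (19), since $\mu-1\sim\eta_0\lambda/2$ and $\langle f^2\rangle=(1+\rho^2)/(1-\rho^2)$.

In the other two regimes, $\tau\to\infty$, so the first factor in (9) is asymptotic to $2\tau$. Put $p=\sqrt{1+\alpha\eta\lambda}$. By (11), $\tau\psi(\alpha)\sim(p-1)(\mu-p)/(\mu+1)$, uniformly on compact subsets of $(0,1)$. With $y=(p-1)/(\mu-p)$, the ratio in (7) is asymptotic to
$$\frac{\tau}{(\mu-1)^2}\big[2L+2\mu L'+(\mu+1)(Ly+L'/y)\big].$$
The minimum occurs at $y=\sqrt{L'/L}$, which gives (9).

For the last claim, only $\lambda\asymp1$ remains. Put $\mu_0=\sqrt{1+\eta_0\lambda}$. By (11), $K_{\rm scr}\sim2\tau\log(N/s)/(\mu_0-1)^2$. By (6) and (10), $1/\eta=\sigma^2+1/\mu+o(1)$. Hence
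$$\mu_0^2-1=\frac{\eta_0}{\eta}(\mu^2-1)\ge\frac{\mu^2-1}{\mu}-o(1)\ge\mu-1-o(1).$$
Using $\mu_0\ge\sqrt\mu-o(1)$ and the Cauchy–Schwarz inequality, we get
$$\frac{K_{\rm scr}}{K_{\rm loc}}\le\frac{(1-\sqrt\theta)(1+\sqrt\mu)^2}{1+\mu\sqrt\theta}+o(1)\le\frac{1-\theta}{\sqrt\theta}+o(1).$$
This is below one for $\theta\ge2/5$. ■

*Proof of Theorem 3:* Here $\delta K\sim\gamma s^2L$. For $i\in S$, the quadratic form $\delta\sum_t(x_t[i]-x_1[i])^2$ has mean at most $4(\delta K)^2/\lambda$. By (G1), it is $o(1)$ for all $i$, whp. Put $\beta_i=\sqrt{\delta K}\,|x_1[i]|/\sigma$. For fixed $a>0$, the Gaussian density at zero gives
$$\mathbb P\Big(\min_{i\in S}\beta_i>a\sqrt{2L}\Big)\to\exp\Big(-\frac{2a\sigma}{\sqrt{\pi\gamma}}\Big). \tag{29}$$

For the upper bound, reveal all trajectories, and all active indices except the index $i$ with the smallest $\beta_i$. That index is uniform among $N-s+1$ candidates. Let $x$ be its trajectory. The log-likelihood ratio of the residual $B_ix+W$ against noise alone is
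$$\frac{\|B_ix\|^2}{2\sigma^2}+\frac{W^{\mathsf T}B_ix}{\sigma^2}=\frac{\beta_i^2}2+o(L)$$
in probability. Indeed, $\beta_i^2/L$ is tight, and $\|B_ix\|^2$ has conditional mean $\delta\|x\|^2$ and variance $2\delta s^{-1}\sum_tx[t]^4=o(1)$. By (25) with $u=\sqrt L$, the success probability is at most the left side of (29) plus $o(1)$, for every $a<1$.

For the lower bound, Lemma 6 applies. Divide $|\mathbf 1^{\mathsf T}u_j|$ by $\sqrt{r-r_0-1}$. All inactive scores are at most $(1+o(1))\sqrt{2L}$ whp. Every active index with $\beta_i>4\sqrt L$ has a larger score. The number of remaining active indices is bounded in probability, and their Gaussian errors are independent of the sources. Their scores are therefore $\beta_i+o(\sqrt L)$.

So, for every $a>1$, the tracker succeeds on the event in (29), apart from an event of probability $o(1)$. Letting $a\to1$ in both bounds proves the theorem. ■
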